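# Coarse-to-Fine Is the Worst Order: Minimax Rates for Every Hessian Accuracy Schedule in Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact accelerated Newton methods commonly start with coarse Hessians and refine them later. We ask how much a given sequence of Hessian accuracies is worth, and whether its order matters. For composite convex problems with a Lipschitz Hessian, and for every prescribed schedule $\delta_1,\dots,\delta_T\in[0,\infty]$, we determine the deterministic minimax error up to a power of $\log T$. It is the value of an explicit scalar recursion. Among all orderings of a given collection of accuracies, coarse-to-fine is always the worst up to logarithmic factors, and the loss can be polynomial in $T$. The main ingredients are a sharp bound on the progress obtainable from one Hessian, and a hard instance that increases hidden curvature as the iterates approach the solution.

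## 1 Introduction

We study the composite problem
$$\min_{x\in\mathbb R^d}\ f(x):=g(x)+h(x),\tag{1.1}$$
where $g$ and $h$ are convex and $\nabla^2g$ is Lipschitz continuous.

With exact Hessians, the A-NPE method of Monteiro and Svaiter [1] solves (1.1) in $\tilde O(\epsilon^{-2/7})$ oracle calls. Arjevani et al. [2] showed that this exponent is optimal. Kovalev and Gasnikov [3] and Carmon et al. [4] removed the logarithm.

Two ways of saving on Hessians are now well understood. The first gives every Hessian the same error $\delta$. Following Ghadimi et al. [5] and Agafonov et al. [6], Chen et al. [7] obtained the optimal error $\delta/T^2+T^{-7/2}$ after $T$ calls, and [8] made this parameter-free. The second, due to Doikov et al. [9], computes an exact Hessian once every $m$ calls. Improving on [10], Zhang et al. [11] obtained the nearly tight complexity $\tilde O(m+m^{1/7}\epsilon^{-2/7})$.

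The IA-NPE method of Huang, Jiang and Jiang [12] lets the accuracy $\delta_k$ vary. It tolerates large errors early and tightens them as the stepsize grows. This suggests a question that does not appear to have been studied:

> *What is the best error attainable with a given schedule of Hessian accuracies, and is coarse-to-fine the right order?*

We answer it for every schedule in Theorem 3.1. As an illustration, suppose that $K$ of the $T$ calls return exact Hessians and the others return none, where $2+\lceil\log_2T\rceil\le K\le T/2$.

| Position of the Hessians | Minimax error, up to logarithms |
|---|---|
| last (coarse-to-fine) | $K^{-7/2}$ |
| first (fine-to-coarse) | $\min\{K^{-7/2},\ K^{-7/3}T^{-1},\ K^{-7/12}T^{-2}\}$ |
| evenly spaced | $K^{-1/2}T^{-3}$ |

The closest earlier results are [7], for constant schedules, and [11], whose rate is the last row. We claim no novelty for those two rates. They do not determine the general answer, as the second row shows.

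Section 2 fixes the model and Section 3 states the result. Section 4 analyzes what one Hessian can achieve. Section 5 proves the upper and lower bounds, and Section 6 compares orderings. Technical lemmas are proved in the appendix.

## 2 Preliminaries

We use the Euclidean norm and the operator norms it induces.

**Assumption 2.1.** The function $g:\mathbb R^d\to\mathbb R$ is convex with an $L_2$-Lipschitz Hessian. The function $h$ is proper, closed and convex. A minimizer $x^*$ of $f$, with value $f^*$, lies in the ball of diameter $R$ centered at the origin.

**Definition 2.1.** A *schedule* is a sequence $\delta_1,\dots,\delta_T\in[0,\infty]$ with at least one finite entry. At call $t$, a method chooses $x_t$ and receives $g(x_t)$, $\nabla g(x_t)$ and a matrix $H_t\succeq0$ with
$$\|H_t-\nabla^2g(x_t)\|\le\delta_t.$$
The method knows $h$, $L_2$, $R$ and the schedule, and finally outputs a point $\hat x$. The *minimax error* $\mathcal E$ is the infimum over deterministic methods of the supremum of $f(\hat x)-f^*$ over all dimensions, instances and admissible answers.

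Only oracle calls are counted. Replacing $f(x)$ by $f(Rx)/(L_2R^3)$ and $\delta_t$ by $\delta_t/(L_2R)$, we assume $L_2=R=1$. For upper bounds we add the indicator of the ball to $h$, so that $\operatorname{dom}h$ has diameter at most $1$.

A *Newton step* at $x\in\operatorname{dom}h$ minimizes $h$ plus the quadratic model of $g$ built from a Hessian of accuracy $\delta$. The model error on $\operatorname{dom}h$ is at most $\delta/2+1/6$, so the result satisfies
$$f(x^+)-f^*\le\delta+1.\tag{2.1}$$

Put $\ell=2+\lceil\log_2T\rceil$. The letter $C$ denotes absolute constants. We write $A\lesssim B$ for $A\le\ell^CB$, and $A\approx B$ when both directions hold.

## 3 Overview of the Main Result

**Definition 3.1.** Set $E_0=\infty$ and
$$D_s=\delta_s+\min\{E_{s-1},1\}^{1/3}.$$
For $t\ge1$, let $E_t$ be the least of $E_{t-1}$ and the following numbers.

* For each $1\le s\le t$, with $m=t-s+1$,
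$$\min\Big\{\frac{\sqrt{E_{s-1}D_s}}{m},\ \frac{D_s+\sqrt{D_s}}{m^2}\Big\}.\tag{3.1}$$
* Whenever $\{1,\dots,t\}$ contains $K\ge\ell$ disjoint intervals of length $m$, each starting at an index $s$ with $\delta_s\le\delta$,
$$\frac{\delta}{(Km)^2}+\frac1{K^{7/2}m^3}.\tag{3.2}$$

Induction gives $E_t\ge t^{-7/2}$, since the two expressions in (3.1) are then at least $t^{-10/3}$ and $t^{-31/12}$.

**Theorem 3.1.** *For every schedule, $\mathcal E\approx E_T$. The lower bound already holds with $h=0$.*

Expression (3.1) describes using the Hessian of call $s$ alone for $m$ calls. Its effective error in the middle of the current level set is $D_s$. At distance $\eta$ from the minimizer this error can grow to $D_s/\eta$, and for $D_s\le1$ Lipschitz continuity stops the growth at $\sqrt{D_s}$. Expression (3.2) describes an accelerated proximal method that uses many comparable Hessians. The theorem says that, up to logarithms, no method does better than a succession of these two strategies.

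## 4 Complexity of the Single-Hessian Procedure

### 4.1 Preliminary Results

Let $\tilde g$ be $g$ minus its tangent at $x^*$. Since $-\nabla g(x^*)\in\partial h(x^*)$, we have $0\le\tilde g\le f-f^*$.

**Lemma 4.1.** *If $z=\eta x+(1-\eta)w$ with $0<\eta\le1$, then*
$$\eta\nabla^2g(z)\preceq\nabla^2g(x)+3\big(\tilde g(x)+\tilde g(w)/\eta\big)^{1/3}I.$$

**Lemma 4.2.** *If $f(x)-f^*\le\Delta<\infty$, then $\langle\nabla^2g(x)(x^*-x),x^*-x\rangle\le9\max\{\Delta,\Delta^{1/3}\}$.*

The next lemma applies the accelerated scheme of Auslender and Teboulle [13] to a function whose curvature is controlled by its value. This kind of smoothness is also studied in [14].

**Lemma 4.3.** *Let $|\cdot|$ be an inner-product norm. Let $F=G+\bar h$, where $G$ is convex and $C^2$, and $\bar h$ is closed, convex and known. Suppose that $x,u\in\operatorname{dom}\bar h$, $|u-x|\le\frac12$, $F(x)-F(u)\le\Delta$, $0<\epsilon\le\Delta$ and $\kappa\ge1$. Suppose that a function $\phi$ differs from $G$ by an affine function and satisfies*
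$$0<\phi\le F-F(u)+\tfrac32\epsilon,\qquad \langle\nabla^2\phi(w)d,d\rangle\le\kappa\phi(w)|d|^2\quad\text{for }|w-x|\le\tfrac32.$$
*Then $O(\sqrt\kappa\log(4\Delta/\epsilon))$ gradients of $G$ suffice to find $w$ with $F(w)\le F(u)+\epsilon/2$, without knowledge of $u$ or $\phi$.*

### 4.2 Analysis of the Procedure

Lemma 4.1 bounds the curvature at a point by the value at a point farther from $x$. We therefore minimize an average of contracted copies of $f$, so that each copy controls the next.

**Proposition 4.1.** *Suppose that $f(x)-f^*\le\Delta$ and that $H$ is a Hessian of accuracy $\delta$ at $x$. Let $D\ge\max\{\delta,\Delta,\Delta^{1/3}\}$ and $0<\epsilon\le\Delta$, and put*
$$W=\min\{D\Delta/\epsilon,\ D+\sqrt D\}.$$
*Then a point with error at most $\epsilon$ can be found with no further Hessian and at most $C\sqrt{W/\epsilon}\,\log^3(4+\Delta/\epsilon+1/\epsilon)$ gradients.*

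*Proof.* If $\epsilon/\Delta\ge\min\{1,\sqrt D\}$, take $J=\lceil\log_2(2+1/D)\rceil$ and $\eta=\epsilon/(2J\Delta)$. Otherwise take $J=0$ and $\eta=\min\{1,\sqrt D\}$. In both cases
$$J\eta\Delta\le\frac\epsilon2,\qquad 2^{-J}\eta^2\le D,\qquad \frac D\eta\le2(J+1)W.\tag{4.1}$$
The last inequality also gives $1/\eta\le2(J+1)\Delta/\epsilon$. Define
$$z_j(w)=w+j\eta(x-w),\qquad p_j=\frac{2^j}{2^{J+1}-1},\qquad F(w)=\sum_{j=0}^Jp_jf(z_j(w)).$$
Define $G$ and $\tilde G$ in the same way from $g$ and $\tilde g$. Then $F(x)=f(x)$ and $0\le\tilde G\le F-f^*$. Convexity gives $F(x^*)-f^*\le J\eta\Delta\le\epsilon/2$.

For $1\le j\le\max\{J,1\}$, the point $z_j$ is a convex combination of $x$ and $z_{j-1}$ with weight at least $\eta$ on $x$. Lemma 4.1 therefore gives
$$\eta\nabla^2g(z_j)\preceq H+\big[\delta+3(\Delta+\tilde g(z_{j-1})/\eta)^{1/3}\big]I.$$
If $\|w-x\|\le10$, we also have $\nabla^2g(z_0)\preceq\nabla^2g(z_1)+10\eta I$. Moreover $p_0\le2^{-J}$ and
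$$p_0\tilde g(z_0)+\sum_{j=1}^Jp_j\tilde g(z_{j-1})\le3\tilde G.$$
By concavity of the cube root and (4.1),
$$\nabla^2G\preceq\frac{H+[\delta+3(\Delta+3\tilde G/\eta)^{1/3}+10D]I}{\eta}\preceq\frac{C(J+1)}\eta\Big(1+\frac{\tilde G}\epsilon\Big)(H+DI).$$

Let $|d|^2=\langle(H+DI)d,d\rangle/(44D)$. Lemma 4.2 gives $|x^*-x|\le\frac12$, and $|w-x|\le\frac32$ implies $\|w-x\|\le10$. Thus Lemma 4.3 applies with $u=x^*$, $\phi=\epsilon+\tilde G$ and $\kappa=C(J+1)^2W/\epsilon$.

It returns $w$ with $F(w)\le f^*+\epsilon$, and we output $\sum_jp_jz_j(w)$. Each gradient of $G$ costs $J+1$ calls, and $D\ge\epsilon$, so the count follows. ∎

**Corollary 4.1.** *Suppose a point has error at most $\Delta\in[T^{-7/2},\infty]$, and $m\le T$ calls are available, the first of accuracy $\delta<\infty$. With $D=\delta+\min\{\Delta,1\}^{1/3}$, one can reach error*
$$C\ell^6\min\{\sqrt{\Delta D}/m,\ (D+\sqrt D)/m^2\}.$$

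*Proof.* Make the first call at the given point. If $\Delta>D$, then $D=\delta+1$. In that case a Newton step gives error at most $D$, and the same matrix has accuracy $D$ at the new point. We may therefore assume $\Delta\le D$, and the hypothesis on $D$ in Proposition 4.1 holds.

Let $\epsilon$ be the stated bound. If $\epsilon\ge\Delta$, we are done. Otherwise $\Delta/m^2\le\epsilon<\Delta$, so the logarithm in Proposition 4.1 is $O(\ell)$. Also $1\le W/\epsilon\le m^2/(C\ell^6)$. For large $C$, at most $m-1$ further calls are needed. ∎

Taking $\epsilon=\Delta/8$ in Proposition 4.1 and rescaling gives a second consequence.

**Corollary 4.2.** *For Hessian Lipschitz constant $L$ and domain diameter at most $r$, an error bound $\Delta$ can be divided by $8$ with one Hessian of accuracy $\delta$ followed by $CQ\log^3(2Q)$ gradients, where*
$$Q=1+\sqrt{\delta r^2/\Delta}+(Lr^3/\Delta)^{1/3}.$$

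## 5 Complexity Analysis of a General Schedule

### 5.1 The Upper Bound

The outer loop below combines contracted proximal steps [15], a ball constraint [16] and the damping idea of [4].

**Proposition 5.1.** *With $K\ge\ell$ intervals as in Definition 3.1, one can reach error $\lesssim\delta/(Km)^2+K^{-7/2}m^{-3}$.*

*Proof.* Use the first interval for a Newton step, which gives error at most $\delta+1$. Let $\theta=C\ell^5/K$ with $C$ large.

*The case $\theta>1$.* Here $K\lesssim1$, so it suffices to reach error $\lesssim\delta/m^2+m^{-3}$. Apply Corollary 4.2 once in each remaining interval, as long as its cost fits. If it always fits, the error is at most $8^{1-\ell}(\delta+1)\le(\delta+1)/T^3$. If it fails at a bound $\Delta\le\delta+1$, then $m\lesssim\sqrt{\delta/\Delta}+\Delta^{-1/3}$. Both outcomes give the claim.

*The case $\theta\le1$.* Put $\epsilon=\theta^2\delta/m^2+\theta^{7/2}/m^3$, which is at least $(\delta+1)T^{-7/2}$. Then $O(\ell)$ halvings reach error $\epsilon$. It suffices to halve any error bound $\Gamma\ge\epsilon$ using $O(\ell^4/\theta)$ intervals.

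Start from $x_0=v_0$ with error at most $\Gamma$. Let $v_{k+1}$ minimize, to accuracy $\theta^2\Gamma/200$,
$$f((1-\theta)x_k+\theta v)+\tfrac\Gamma2\|v-v_k\|^2\quad\text{over }v\in\operatorname{dom}h,\ \|v-v_k\|^2\le\theta.\tag{5.1}$$
(If $\operatorname{dom}h$ is not closed, use its closure here and below.) Let $x_{k+1}$ be the better of $x_k$ and $(1-\theta)x_k+\theta v_{k+1}$. Write $e_k=f(x_k)-f^*$ and $P_k=e_k+\frac\Gamma2\|v_k-x^*\|^2$.

Let $\bar v$ solve (5.1) exactly, and let $\bar e$ be the error at $(1-\theta)x_k+\theta\bar v$. By Lagrange duality, for some $\gamma\in[0,1]$ the point $\bar v$ minimizes
$$\gamma f((1-\theta)x_k+\theta v)+\tfrac\Gamma2\|v-v_k\|^2$$
without the ball constraint, and $\gamma=1$ unless $\|\bar v-v_k\|^2=\theta$. Compare with $v=x^*$, use strong convexity, and add $(1-\gamma)e_k$. This gives
$$\min\{e_k,\bar e\}+\tfrac\Gamma2\|\bar v-x^*\|^2\le P_k-\gamma\theta e_k-\tfrac\Gamma2\|\bar v-v_k\|^2.$$
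While $e_k\ge\Gamma/2$, the right side is at most $P_k-\theta\Gamma/2$.

Strong convexity also gives $\|v_{k+1}-\bar v\|\le\theta/10$. Passing from $\bar v$ to $v_{k+1}$ therefore raises the left side by at most $(\frac1{200}+\frac2{10})\theta\Gamma\le\theta\Gamma/4$. Since $P_0\le3\Gamma/2$, the error bound is halved within $\lceil6/\theta\rceil$ steps.

It remains to solve (5.1). Its unknown part has Hessian Lipschitz constant $\theta^3$ and Hessians of accuracy $\theta^2\delta$. After a Newton step, $O(\ell)$ applications of Corollary 4.2 reach the required accuracy. At an error bound $\Delta$, restrict the domain to the ball of radius $\sqrt{2\Delta/\Gamma}$ around the current point, which contains $\bar v$. Then $r\le2\sqrt\theta$ and $r^2/\Delta\le8/\Gamma$, so
$$Q\le C\big(1+\sqrt{\theta^2\delta/\Gamma}+(\theta^{7/2}/\Gamma)^{1/3}\big)\le3Cm.$$
Each application fits in $O(\ell^3)$ intervals, as required. ∎

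*Proof of the upper bound in Theorem 3.1.* We show by induction that the first $t$ calls can reach error $PE_t$, where $P=\ell^C$. Unused calls are skipped. If $E_t$ comes from (3.2), apply Proposition 5.1. If it comes from (3.1), apply Corollary 4.1 with $\Delta=PE_{s-1}$. The resulting error is at most $C\ell^6P^{2/3}E_t$, which is at most $PE_t$ once $P\ge(C\ell^6)^3$. ∎

### 5.2 The Lower Bound

We use the standard reduction from zero-chains to deterministic methods [2, 17].

**Lemma 5.1.** *Let $g$ be convex and $C^3$, with $\|\nabla^3g\|\lesssim1$ and a minimizer of norm $\lesssim1$. Let $\{0\}=V_0\subset\dots\subset V_T$ be subspaces. Suppose that, for every $t$ and $x\in V_{t-1}$,*
$$\nabla g(x)\in V_t,\qquad\nabla^2g(x)=M+M',\qquad\|M'\|\lesssim\delta_t,\tag{5.2}$$
*where $M$ is symmetric with range in $V_t$. Then $\mathcal E\gtrsim\inf_{V_T}g-\min g$.*

**Stages.** Round $\min\{E_t,1\}$ down to an integer power of $16$. Let $J_1,\dots,J_n$ be the consecutive intervals of $\{1,\dots,T\}$ on which the result is constant, with values $\Delta_1,\dots,\Delta_n$. Then $\Delta_1=1$, $\Delta_{j+1}\le\Delta_j/16$ and $n\le\ell-1$. Put $m_j=|J_j|$, and $i_t=\max J_j-t+1$ for $t\in J_j$.

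Call $t$ has *rank* $l$ if $t-1\in J_l$, and call $1$ has rank $1$. A call of rank $l$ satisfies
$$D_t\le\delta_t+3\Delta_l^{1/3}.\tag{5.3}$$
For $l<n$, let $\bar D_l$ be the least $D_t$ among calls of rank $l$. Define
$$a_j=\Delta_jm_j^2,\qquad S_{jl}=\min\{1,a_j^2/\bar D_l\}\quad(l<j).$$

The *head* of $J_j$ consists of the indices with $i_t>10\Delta_j^{-1/3}$. Cut the rest of $J_j$ into *blocks* from left to right. A block ends when its current length $b$ first satisfies
$$\min_{t\text{ in the block}}\delta_t\le\beta_j(b):=\Delta_j^{3/7}b^{2/7},$$
or when $J_j$ ends. For a block $I$, put $\theta_I=(\Delta_j|I|^3)^{2/7}<8$.

**Lemma 5.2.** *For every stage $j$:*

(a) *its blocks satisfy $\sum_I\theta_I\le20\ell^2$;*

(b) *every call $t$ of rank $j$ in its head has $\delta_t\ge\Delta_ji_t^2/32$;*

(c) *for $l<j$, we have $a_j\le\bar D_l+\bar D_l^{1/2}$, $\ S_{jl}\le16\Delta_lm_j^2$ and $a_j^2/(a_j+S_{jl})\le4\bar D_l$.*

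**Variables.** There is a variable $u_t$ for each call and a variable $w_j$ for each stage, in the order
$$(u_t)_{t\in J_1},\ w_1,\ (u_t)_{t\in J_2},\ w_2,\ \dots,\ w_n.$$
Let $V_t$ be the span of the coordinates up to $u_t$. Fix the constants $w_0=\Delta_0=1$. The *links* of stage $j$ are
$$\xi_t=2w_{j-1}-u_t\ \ (t=\min J_j),\qquad \xi_t=u_{t-1}-u_t\ \ (\text{other }t\in J_j),\qquad \zeta_j=u_{\max J_j}-w_j.$$
They sum to $2w_{j-1}-w_j$.

Give $\xi_t$ weight $1/i_t$ in a head and weight $\theta_I/|I|$ in a block $I$. Give $\zeta_j$ weight $1$. Use the Euclidean norm $\|x\|^2=\sum_vp_vv^2$, where $v$ runs over the variables and $p_v$ is the total weight of the links containing $v$. If a displacement $\dot x$ changes each link $e$, of weight $p_e$, by $\dot e$, then
$$\sum_ep_e\dot e^2\le8\|\dot x\|^2,\qquad\sum_j\dot w_j^2\le\|\dot x\|^2.\tag{5.4}$$

**The function.** Let $\Lambda=240\ell^2$. Fix a smooth convex function $\rho$ with $\rho(r)=0$ for $r\le1$ and $\rho(r)=r-2$ for $r\ge3$. Each block $I$ of stage $j$ contributes
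$$\mathcal B_I=\Delta_j\theta_I\,\rho\big(\Lambda\sqrt{|I|}\,\|\xi_I\|/\theta_I\big),\qquad\xi_I=(\xi_t)_{t\in I}.$$

An empty head contributes $\mathcal G_j=0$. For a nonempty head, abbreviate $a=a_j$, $m=m_j$ and $S_l=S_{jl}$, and note that $am\ge1$. Let $k$ be the largest $l<j$ for which some call of rank $l$ has $\delta_t\le\Delta_l^{1/3}$, with $k=0$ if there is none. With sums over $\max\{k,1\}\le l<j$, set
$$z=\Big(\frac{\Lambda\sqrt{i_t}}m\xi_t\Big)_{t\in\text{head}},\qquad \sigma=a+a\sum_lS_l\,\rho\Big(3+\frac{1-w_l}a\Big),\qquad\sigma^\circ=a+\sum_lS_l(a+1-w_l),$$
$$\nu=\sqrt{\|z\|^2+\sigma^2},\qquad\psi=a^2(\nu-\sigma),\qquad\tau=\Delta_k/\Lambda,$$
$$\mathcal G_j=\tau\rho(\psi/\tau+6w_k)+a^2(\sigma-\sigma^\circ).$$
The hard instance is
$$g=\sum_{j=1}^n\Big[\mathcal G_j+\sum_{I\subset J_j}\mathcal B_I+\frac{\Delta_j}8\rho(8|\zeta_j|)+2\Delta_j\rho(w_j)\Big].\tag{5.5}$$

The cone function $\psi$ is the essential part. At $z=0$ its curvature in $z$ is $a^2/\sigma$. While an earlier variable $w_l$ is undiscovered, $\sigma$ is large enough that this curvature fits within the Hessian error. Minimization forces every $w_l$ up to at least $1$, which raises the curvature to about $a$. The outer $\rho$ in $\mathcal G_j$ is a gate that hides the term completely from calls of rank at most $k$.

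**Lemma 5.3.** *The function (5.5) is convex and $\|\nabla^3g\|\lesssim1$.*

**Lemma 5.4.** *It satisfies (5.2).*

**Lemma 5.5.** *It has a minimizer of norm $\lesssim1$, and $\inf_{V_T}g-\min g\ge\Delta_n$.*

*Proof of the lower bound in Theorem 3.1.* If $E_T<4$, then $\Delta_n\ge E_T/64$, and Lemmas 5.1 and 5.3–5.5 give the result.

If $E_T\ge4$, then $D_t=\delta_t+1$ for all $t$, and (3.1) gives $\delta_t\ge E_T(T-t+1)^2/4$. In this case use the quadratic
$$g=E_T\sum_{t=1}^{T+1}(T+2-t)(u_{t-1}-u_t)^2,\qquad u_0=1,$$
with link weights $1/(T+2-t)$, and with the norm and the spaces $V_t$ defined as above. By (5.4), the terms after the $t$-th have total Hessian norm at most $16E_T(T-t+1)^2$, so (5.2) holds. The minimizer is the all-ones vector, of squared norm at most $2\ell$. On $V_T$ the links sum to $1$, so $g\ge E_T/\ell$ by Cauchy–Schwarz. Lemma 5.1 completes the proof. ∎

## 6 Ordering the Approximate Hessians

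### 6.1 The Worst and the Best Order

Sort the accuracies as $\delta_{(1)}\le\dots\le\delta_{(T)}$, and put
$$\overline E=\min_k\Big(\frac{\delta_{(k)}}{k^2}+\frac1{k^{7/2}}\Big),\qquad\underline E=\min_k\Big(\frac{\delta_{(k)}}{T^2}+\frac1{\sqrt k\,T^3}\Big).$$

**Theorem 6.1.** *Every ordering satisfies $\underline E\lesssim\mathcal E\lesssim\overline E$. The coarse-to-fine ordering $\delta_1\ge\dots\ge\delta_T$ has $\mathcal E\approx\overline E$. If the best accuracy occurs at least $\ell$ times, then spacing the $k$ most accurate calls evenly gives $\mathcal E\approx\underline E$ for a suitable $k$.*

*Proof.* For the upper bound $\overline E$, use (3.2) with $K=k$ and $m=1$ if $k\ge\ell$. If $k<\ell$, use $E_T\le2(\delta_{(1)}+1)$, which follows from (3.1). Under the last hypothesis, $\underline E$ is attained at some $k\ge\ell$, and (3.2) applies with $m=\lfloor T/k\rfloor$.

For the lower bounds, suppose that every value (3.2) is at least $X$, and that
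$$\delta_s+\min\{X,1\}^{1/3}\ge X(T-s+1)^2\quad\text{for all }s.\tag{6.1}$$
Induction in Definition 3.1 then gives $E_T\ge X$.

For any ordering, take $X=\underline E/2$. In (3.2) we have $\delta\ge\delta_{(K)}$ and $Km\le T$, so its value is at least $\underline E$. Also, either $\delta_{(1)}\ge XT^2$ or $X\le T^{-3}$, and each implies (6.1).

For the coarse-to-fine ordering, take $X=\overline E/2$. With $k=T-s+1$ we have $\delta_s=\delta_{(k)}$. Hence either $\delta_s\ge Xk^2$ or $X\le k^{-7/2}$, and each implies (6.1). If the first interval in (3.2) starts at $s$, then $Km\le k$ and $\delta\ge\delta_{(k)}$, so the value is at least $\overline E$. ∎

Thus, with a coarse-to-fine schedule, one may as well discard all but the $k$ best calls and run the constant-accuracy method of [7] or Proposition 5.1.

Theorem 6.1 gives the first and last rows of the table in Section 1. For the second row, every value (3.1) with finite $D_s$ has $s\le K$, $E_{s-1}\ge K^{-7/2}$ and $m\le T$. The intervals in (3.2) all start in $\{1,\dots,K\}$, so their total length is at most $2K$ and the value is at least $(2K)^{-7/2}$. Conversely, $E_{K-1}\lesssim K^{-7/2}$, and (3.1) with $s=K$ and $t=T$ gives the other two terms.

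### 6.2 Sub-Sampling Costs

The sample-size rule in [12] prices accuracy $\delta$ at $\delta^{-2}$, apart from problem constants and logarithms. Suppose the budget is $\sum_t\delta_t^{-2}\le T$, so that $\delta_{(k)}\ge\sqrt{k/T}$.

By Theorem 6.1, every coarse-to-fine schedule then has $\mathcal E\gtrsim T^{-2}$. In contrast, $\ell$ evenly spaced Hessians of accuracy $\sqrt{\ell/T}$ give $\mathcal E\approx T^{-5/2}$, which is optimal for this budget up to logarithms.

**Remark 6.1.** Order matters when accurate Hessians are scarce. If half the calls have accuracy comparable to the best, then $\overline E\approx\underline E$. The results are therefore consistent with the near-optimality of IA-NPE. They concern deterministic methods, prescribed schedules and worst-case errors, and they do not cover gains from averaging independent samples. We have not optimized the powers of $\log T$.

## Appendix A. Proof of Technical Lemmas

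### Proof of Lemma 4.1

Apply convexity of $\tilde g$ to $z\pm\eta d=\eta(x\pm d)+(1-\eta)w$ and add the two inequalities. Taylor expansion at $z$ and $x$, together with $\tilde g\ge0$, gives
$$\eta\langle\nabla^2g(z)d,d\rangle\le\langle\nabla^2g(x)d,d\rangle+2\big(\tilde g(x)+\tilde g(w)/\eta\big)+\tfrac23\|d\|^3.$$
Take $\|d\|^3=\tilde g(x)+\tilde g(w)/\eta$, or let $\|d\|\to0$ if this number is zero. ∎

### Proof of Lemma 4.2

The function $\varphi(r)=\tilde g(x+r(x^*-x))$ takes values in $[0,\Delta]$ on $[0,1]$, and $\varphi''$ is $1$-Lipschitz. For $0<r\le\frac12$,
$$2\Delta\ge\varphi(0)-2\varphi(r)+\varphi(2r)\ge r^2(\varphi''(0)-2r).$$
Take $r=\frac12\min\{\Delta,1\}^{1/3}$. ∎

### Proof of Lemma 4.3

Let $X=\{w:|w-x|\le\frac12\}$. We first show that $\log\phi$ is $\frac32\sqrt\kappa$-Lipschitz on $X$. Otherwise, along some unit-speed line starting in $X$, we have $\phi'(0)<-\frac32\sqrt\kappa\,\phi(0)$. As long as $\phi$ decreases, $\phi''\le\kappa\phi(0)$. Hence $\phi$ decreases on all of $[0,\kappa^{-1/2}]$, and $\phi(\kappa^{-1/2})<(1-\frac32+\frac12)\phi(0)=0$, a contradiction.

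Set $\theta=1/(4\sqrt\kappa)$, $\Gamma_k=2\Delta(1-\theta/2)^k$ and $w_0=v_0=x$. Iterate
$$y_k=(1-\theta)w_k+\theta v_k,$$
$$v_{k+1}=\arg\min_{v\in X}\Big\{\theta\big[\langle\nabla G(y_k),v\rangle+\bar h(v)\big]+\tfrac{\Gamma_k}2|v-v_k|^2\Big\},$$
$$w_{k+1}=(1-\theta)w_k+\theta v_{k+1},$$
until $\Gamma_k<\epsilon/2$. It suffices to prove that
$$P_k:=F(w_k)-F(u)+\tfrac{\Gamma_k}2|v_k-u|^2\le\Gamma_k.$$

This holds for $k=0$. If it holds at $k$ and $\Gamma_k\ge\epsilon/2$, then $\phi(w_k)\le4\Gamma_k$. The segment $[y_k,w_{k+1}]$ lies in $X$ within distance $\theta$ of $w_k$, so $\phi\le6\Gamma_k$ on it. The curvature of $G$ there is at most $6\kappa\Gamma_k\le\Gamma_k/\theta^2$. Convexity and the optimality of $v_{k+1}$ now give
$$F(w_{k+1})\le(1-\theta)F(w_k)+\theta F(u)+\tfrac{\Gamma_k}2\big(|v_k-u|^2-|v_{k+1}-u|^2\big).$$
Since $|v_k-u|\le1$, we obtain $P_{k+1}\le(1-\theta)P_k+\theta\Gamma_k/2\le\Gamma_{k+1}$. ∎

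### Proof of Lemma 5.1

Let $\Pi_t$ be the orthogonal projection onto $V_t$. For $x\in V_{t-1}$, the matrix $\Pi_t\nabla^2g(x)\Pi_t$ is positive semidefinite and has error at most $2\|M'\|$. Replace $g(x)$ by $P^{-4}g(Px)$ for a suitable $P=\ell^C$. This enforces Assumption 2.1 and the accuracies $\delta_t$.

Present $g(U^\top\cdot)$ to the method, in a sufficiently large dimension, where $U$ has orthonormal columns chosen during the run. When query $x_t$ arrives, choose the columns for $V_t\cap V_{t-1}^\perp$ orthogonal to all earlier columns and all queries so far. At the end, choose the remaining columns orthogonal also to $\hat x$.

Then $U^\top x_t\in V_{t-1}$ and $U^\top\hat x\in V_T$. By (5.2), the value, the gradient and the projected Hessian returned at call $t$ depend only on columns already chosen. The answers are therefore consistent with the final $U$. ∎

### Proof of Lemma 5.2

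Throughout we use $\Delta_j\le E_{\max J_j}$.

(a) Exclude the last block. For a power of two $M$, suppose that $q$ blocks have length in $[M,2M)$. Each contains a call of accuracy at most $2\beta_j(M)$. Starting from these calls in the first, third, and later odd-numbered blocks of this class, we obtain $K=\lfloor q/2\rfloor$ disjoint intervals of length $M$ inside $J_j$.

If $K<\ell$, these blocks contribute at most $16\ell$ to the sum. Otherwise put $\theta=(\Delta_jM^3)^{2/7}$. Then (3.2) gives $1\le2(K\theta)^{-2}+(K\theta)^{-7/2}$, so $K\theta\le2$, and the contribution is at most $3K\cdot2\theta\le12$. Summing over $M$ and restoring the last block gives at most $16\ell^2+8\le20\ell^2$.

(b) For $j\ge2$ we have $E_{t-1}<16\Delta_j$, and the first expression in (3.1) gives $D_t\ge\Delta_ji_t^2/16$. For $j=1$, the second expression gives the same bound. Now use (5.3) and $\Delta_j^{1/3}<\Delta_ji_t^2/100$.

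(c) A call $s$ of rank $l<j$ satisfies $\max J_j-s+1\ge m_j$. Choose one with $D_s=\bar D_l$. Then (3.1) gives
$$a_j\le\bar D_l+\bar D_l^{1/2},\qquad a_j^2\le E_{s-1}\bar D_lm_j^2.$$
The bound on $S_{jl}$ follows from the second inequality when $l\ge2$, and from $S_{j1}\le1$ when $l=1$.

For the last claim, if $\bar D_l\ge1$ then $a_j\le2\bar D_l$. If $\bar D_l<1$, then $a_j^2\le4\bar D_l$, so $S_{jl}\ge a_j^2/(4\bar D_l)$. ∎

### Proof of Lemma 5.3

The function $y\mapsto\rho(\|y\|)$ is convex, and its derivatives of orders one to three are bounded independently of the dimension. With (5.4), this handles the last two terms of (5.5).

For a block, put $\beta=\beta_j(|I|)$. Then $\Delta_j\theta_I=\beta^3$, and by (5.4) the map $x\mapsto\Lambda\sqrt{|I|}\,\xi_I/\theta_I$ has derivative of norm at most $\sqrt8\Lambda/\beta$. Hence
$$\|\nabla^2\mathcal B_I\|\lesssim\beta_j(|I|),\qquad\|\nabla^3\mathcal B_I\|\lesssim1.\tag{A.1}$$

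Now consider a head. As a function of independent variables $(z,\sigma,w_k)$, the expression $\tau\rho(\psi/\tau+6w_k)+a^2\sigma$ is convex. It is nondecreasing in $\sigma>0$, because $0\le\rho'\le1$ and $\partial_\sigma\psi\ge-a^2$. Since $\sigma(x)$ is positive and convex, while $z$, $w_k$ and $\sigma^\circ$ are affine, $\mathcal G_j$ is convex.

Let primes denote derivatives of $\psi$ in $(z,\sigma)$. Since $\nu\ge\sigma\ge a$,
$$\|\psi'\|^2=\frac{2a^2\psi}\nu\le2a^4,\qquad|\partial_\sigma\psi|=\frac\psi\nu,\qquad\|\psi''\|\le\frac{a^2}\nu\le a,\qquad\|\psi'''\|\le C.$$
Also $\|\nabla z\|\lesssim1$ and $\|\nabla^r\sigma\|\lesssim a^{1-r}$ for $r=1,2,3$. By the chain rule, the third derivatives in $x$ of $\psi$ and of $a^2(\sigma-\sigma^\circ)$ are $\lesssim1$.

Call the gate *open* if $\psi/\tau+6w_k\ge3$. There the outer $\rho$ is affine, so the bound is proved. If the gate is not open, then $k\ge1$, $w_k<\frac12$ and $\psi\le6\tau(1-w_k)$. Since $\sigma\ge S_k(1-w_k)$,
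$$\nu\ge S_k/2,\qquad\psi/\nu\le6\tau/S_k.\tag{A.2}$$

By the choice of $k$ and (5.3), $\bar D_k\le4\Delta_k^{1/3}\le4$. Lemma 5.2(c) then gives $a^2\le9\bar D_k$, so $a^2/S_k\le9\bar D_k\lesssim\tau^{1/3}$. Therefore
$$\|\psi'\|\lesssim\tau^{2/3},\qquad\|\psi''\|\lesssim\tau^{1/3},\qquad\frac{|\partial_\sigma\psi|}a=\frac{\|\psi'\|^2}{2a^3}\le\|\psi'\|^{1/2}\lesssim\tau^{1/3}.$$
Thus $q(x)=\psi+6\tau w_k$ has $\|\nabla q\|\lesssim\tau^{2/3}$ and $\|\nabla^2q\|\lesssim\tau^{1/3}$ at such points. The third derivative of $\tau\rho(q/\tau)$ is then at most
$$C\big(\|\nabla^3q\|+\|\nabla q\|\|\nabla^2q\|/\tau+\|\nabla q\|^3/\tau^2\big)\lesssim1.$$

There are at most $\ell$ heads, and every coordinate belongs to at most three of the other terms. The bounds therefore sum to $\|\nabla^3g\|\lesssim1$. ∎

### Proof of Lemma 5.4

Let $x\in V_{t-1}$. All links after $\xi_t$ vanish at $x$. Each of the last two terms in (5.5) either vanishes near $x$ or depends only on coordinates in $V_t$.

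The same holds for every block, except a block $I$ containing both $t$ and $t+1$. Its gradient in $\xi_I$ is a multiple of $\xi_I$, so its gradient in $x$ lies in $V_t$. The stopping rule gives $\delta_t>\beta_j(|I|-1)\ge\beta_j(|I|)/2$. By (A.1), its Hessian can be placed in $M'$.

It remains to treat the at most $\ell$ heads. Let $l$ be the rank of call $t$, and consider $\mathcal G_j$.

* **If $l\le k$,** then $z=0$ and $w_k=\dots=w_{j-1}=0$. Hence $\mathcal G_j$ vanishes near $x$.

* **If $k<l<j$,** then $z=0$. The term is even in $z$, so its $z$-gradient and its mixed $(z,w)$-derivatives vanish. Its restriction to $z=0$ is locally independent of $w_l,\dots,w_{j-1}$, and the earlier variables lie in $V_t$. Its $z$-Hessian has norm at most
$$\frac{a^2}\sigma\le\frac{a^2}{a+S_l}\le4\bar D_l\le16\delta_t.$$
The last step uses (5.3) and $\delta_t>\Delta_l^{1/3}$. Since $\|\nabla z\|\lesssim1$, this part can be placed in $M'$.

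* **If $l\ge j$,** every argument of $\mathcal G_j$ depends only on coordinates in $V_t$, except $z_{>t}=(z_s)_{s>t}$. If this vector has any entries, then $t$ has rank $j$ and lies in the head. We have $z_{>t}=0$, the term is even in $z_{>t}$, and the corresponding Hessian block has norm at most $a$. By (5.4) and Lemma 5.2(b), its contribution to $M'$ has norm at most $8\Lambda^2ai_t^2/m^2=8\Lambda^2\Delta_ji_t^2\lesssim\delta_t$. ∎

### Proof of Lemma 5.5

All terms of $g$ are nonnegative. On a sublevel set, bounds on $w_1,\dots,w_{j-1}$ give bounds on the links of stage $j$, and hence on its variables. Thus $g$ is coercive.

Let $x$ minimize $g$ either globally or over $V_T=\{w_n=0\}$. Regard $g$ as a function of the links and the variables $w_l$. Stationarity in the $u_t$ shows that the partial derivatives in all links of stage $j$ have a common value $F_j$. The $\zeta_j$-term gives $|F_j|\le\Delta_j$, with $F_j=\Delta_j$ whenever $\zeta_j\ge\frac38$.

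*Step 1: the links $\xi_t$ are short.* If the argument of $\rho$ in $\mathcal B_I$ were at least $3$, its gradient in $\xi_I$ would have norm $\Lambda\Delta_j\sqrt{|I|}>|F_j|\sqrt{|I|}$. Hence $\sum_{t\in I}|\xi_t|\le3\theta_I/\Lambda$. By Lemma 5.2(a), the blocks of a stage contribute at most $\frac14$ in total.

For a head, $\sum_t1/i_t\le\ell$ gives $\|\nabla_z\mathcal G_j\|\le\Delta_jm\sqrt\ell/\Lambda$. If the gate is open, then $\nabla_z\mathcal G_j=a^2z/\nu$, so
$$\frac{\|z\|}\nu\le\frac{\sqrt\ell}{\Lambda am}\le\frac12.\tag{A.3}$$
Suppose that $w_l\ge1$ for all $l<j$. Then the gate is open and $\nu\le2\sigma\le2\ell a$. By Cauchy–Schwarz,
$$\sum_{t\in\text{head}}|\xi_t|\le\frac{m\sqrt\ell}\Lambda\|z\|\le\frac{2\ell^2}{\Lambda^2}\le\frac14.$$
We have shown that
$$w_l\ge1\text{ for all }l<j\quad\Longrightarrow\quad\sum_{t\in J_j}|\xi_t|\le\tfrac12.\tag{A.4}$$

*Step 2: every free variable $w_l$ lies in $[1,3]$.* Stationarity in $w_l$ reads
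$$0=-F_l+2F_{l+1}+2\Delta_l\rho'(w_l)+\sum_{j>l}R_{jl},\tag{A.5}$$
where $F_{n+1}=0$ and $R_{jl}$ is the derivative of $\mathcal G_j$ in $w_l$ at fixed $z$. We have $R_{jl}\ge0$, because $\sigma$ is nonincreasing and $\sigma-\sigma^\circ$ is nondecreasing in $w_l$. Since $|2F_{l+1}|\le\Delta_l/8$, equation (A.5) excludes $w_l>3$.

Suppose that $l$ is the first free index with $w_l<1$. By (A.4), $\zeta_l>\frac12$, so $F_l=\Delta_l$. Near $x$, the term $\sigma-\sigma^\circ$ of any head does not depend on $w_l$. Hence $R_{jl}=0$ if that head has $k>l$, and otherwise
$$R_{jl}\le S_{jl}\,\psi/\nu+6\Delta_l/\Lambda.$$

If its gate is open, (A.3) and Lemma 5.2(c) give
$$S_{jl}\frac\psi\nu\le S_{jl}\,a^2\frac{\|z\|^2}{\nu^2}\le\frac{16\ell\Delta_l}{\Lambda^2}.$$
If its gate is not open, then $w_k<\frac12$, so $k=l$ by the minimality of $l$. Then (A.2) gives $S_{jl}\psi/\nu\le6\Delta_l/\Lambda$.

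In both cases $R_{jl}\le12\Delta_l/\Lambda$. The right side of (A.5) is thus at most $(-1+\frac18+12\ell/\Lambda)\Delta_l<0$, a contradiction.

*Step 3: conclusion.* At a global minimizer, Steps 1 and 2 place every variable in $[1,7]$. The total link weight is $O(\ell^3)$, so the minimizer has norm $\lesssim1$.

At a minimizer over $V_T$, we have $w_{n-1}\ge1$ and $w_n=0$. By (A.4), $\zeta_n\ge\frac32$. Changing $w_n$ to $1$ lowers the $\zeta_n$-term by exactly $\Delta_n$ and leaves every other term unchanged. Hence $\inf_{V_T}g-\min g\ge\Delta_n$. ∎
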